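# The Price of Misallocating Two-Sided Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Martin and Zhao ask how a matching platform should divide a flexibility budget between its two sides. They observe numerically that a wrong choice can cost 8% of the matches and most of the profit. We determine how large these losses can be in the large-market limit of their random graph model. For budgets of at most one, the one-sided allocation always attains a fraction $1-\delta\approx0.901$ of the best matching size, and every allocation attains a fraction $\rho\approx0.858$ of the one-sided matching size. Both constants are explicit and best possible. The two designs differ much more in profit, when flexibility has a linear cost and separate teams control the two sides. Every one-sided equilibrium earns at least $4/5$ of the optimal profit, and this is tight. A balanced equilibrium can earn an arbitrarily small fraction.

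## 1. Introduction

We study the model of two-sided flexibility of Freund, Martin and Zhao (2024), henceforth FMZ. A bipartite graph has $n$ nodes per side. Each left node is flexible with probability $b_l$, and each right node with probability $b_r$. A regular node has weight $\alpha$ and a flexible node has weight $\alpha^f>\alpha$. Two nodes on opposite sides are adjacent with probability equal to their total weight divided by $n$.

A platform splits a budget $B=b_l+b_r$ and evaluates the result by $\mu(b_l,b_r)$, the limiting fraction of nodes covered by a maximum matching. FMZ compare the *one-sided* allocation $(B,0)$ with the *balanced* allocation $(B/2,B/2)$ and find a drawback of each.

- **Flexibility cannibalization.** The balanced allocation spends edges on pairs of flexible nodes, which were easy to match anyway.
- **Flexibility asymmetry.** The one-sided allocation leaves the regular nodes of one side without any flexible partner.

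Earlier work identifies regimes in which one effect or the other prevails. We ask *how much damage each effect can do over the whole parameter space.*

### 1.1. Why Study the Worst Case?

The case for treating the allocation as an important decision rests on its magnitude, and the evidence on magnitude is mostly numerical. FMZ find gaps of at least 8% in both directions. The gap guaranteed by their cannibalization theorem is $(\alpha^f)^3e^{-7\alpha^f}/32$, which never exceeds $0.00013$. Worst-case constants show how far such results can be strengthened. They also tell a platform that cannot estimate $\alpha$ and $\alpha^f$ what it risks by committing to a simple design.

### 1.2. Contributions

**1. Structural insights: The exact size of both effects.** For every $B\in(0,1]$, all $0\le\alpha<\alpha^f$ and every split of the budget,
$$\rho\ \le\ \frac{\mu(b_l,b_r)}{\mu(B,0)}\ \le\ \frac1{1-\delta},\qquad \rho\approx0.858,\quad \frac1{1-\delta}\approx1.110$$
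(Theorems 1 and 2). The balanced allocation attains the lower bound in an instance with $B=1$ and $\alpha=0$. It approaches the upper bound in instances with $\alpha^f\to\infty$.

**2. Technical contributions: Locating the extremal markets.** We write $\mu$ as a minimum over markets with a single node type per side, and compare allocations within that family. This reduces a four-parameter problem to extrema of explicit functions. Numerical input is limited to a short list of elementary function values.

**3. Practical implications: The two equilibrium traps are unequal.** With a linear cost of flexibility, every one-sided local equilibrium between a demand team and a supply team earns at least $4/5$ of the optimal profit. This is tight, and no positive constant holds for balanced equilibria (Theorems 3 and 4).

**Paper outline.** Section 2 gives the model and our tools. Sections 3 and 4 treat the two effects, Section 5 treats profit, and Section 6 concludes. Complete proofs are in the appendices.

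### 1.3. Related Work

**Flexibility on platforms.** FMZ prove that the one-sided allocation beats the balanced one when $B=1$ and $\alpha=0$. They prove the reverse for $B<1$, small positive $\alpha$ and large $\alpha^f$. The closest later work is Ameen, Sentenac and Yu (2026a), henceforth ASY. They derive an exact formula for $\mu$, extend the first comparison to all $\alpha$, and widen the range of the second. Our analysis starts from their formula. Their dominance theorems determine the sign of the gap in certain regimes, whereas we determine its extreme values. Ameen, Sentenac and Yu (2026b) and Ameen and Yu (2026) study allocation within one side of a spatial market.

**Maximum matchings in random graphs.** The single-type function $\gamma$ below goes back to Karp and Sipser (1981), and the formula of ASY builds on Bordenave, Lelarge and Salez (2013). Our limit $\alpha^f\to\infty$ formalizes the two-stage matching picture in Section 4 of FMZ.

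**Equilibrium efficiency.** The game between two teams is due to FMZ. We measure its equilibria by their worst-case ratio to the optimum, following Koutsoupias and Papadimitriou (1999). We know of no earlier bounds of this kind for the game.

## 2. Preliminaries

### 2.1. Random Graph Generation

Write $a=2\alpha\ge0$ and $d=\alpha^f-\alpha>0$. Proofs also allow $d=0$. Nodes independently receive type $1$ (flexible) or type $0$ (regular), with distribution $p=(1-b_l,b_l)$ on the left and $q=(1-b_r,b_r)$ on the right. Given the types, edges are independent. Types $i$ and $j$ are adjacent with probability $C_{ij}/n$, where $C_{ij}=a+d(i+j)$.

For $\mathbf b=(b_l,b_r)$, let $\mu(\mathbf b)$ be the limit of the expected maximum matching size divided by $n$. It is symmetric in $b_l,b_r$ and at most $1$.

### 2.2. A Variational Formula

The only fact about random graphs that we need is the following.

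**Proposition (ASY, Theorem 1 and Corollary 1).** *The limit exists, and with $M_j=\sum_iC_{ij}p_i$,*
$$\mu(\mathbf b)=2-\max_{t\in[0,1]^2}\Big\{\sum_ip_i\exp\Big(-\sum_jC_{ij}q_je^{-M_jt_j}\Big)+\sum_jq_je^{-M_jt_j}(1+M_jt_j)\Big\}.$$

We use a symmetric form of it. Let $k(x)=1-x+x\log x$, with $k(0)=1$. Then
$$\min_{x\ge0}\{k(x)+vx\}=1-e^{-v},\quad\text{attained only at }x=e^{-v}.\tag{1}$$
A *profile* is a vector $(y_0,y_1,x_0,x_1)\ge0$. For a profile, set
$$Y_1=b_ly_1,\quad Y=(1-b_l)y_0+Y_1,\quad X_1=b_rx_1,\quad X=(1-b_r)x_0+X_1,$$
$$W=aXY+d(Y_1X+X_1Y),\qquad T=\sum_ip_ik(y_i)+\sum_jq_jk(x_j)+W.$$

**Lemma 1.** *We have $\mu(\mathbf b)=\min T$. After adjusting the coordinates of types with zero mass, every minimizer satisfies*
$$y_0=e^{-aX-dX_1},\quad y_1=y_0e^{-dX},\quad x_0=e^{-aY-dY_1},\quad x_1=x_0e^{-dY}.\tag{2}$$
*Call such a minimizer an optimal profile. At an optimal profile, $\mu(\mathbf b)=2-X-Y-W$ and*
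$$\partial_aT=XY,\quad\partial_dT=Y_1X+X_1Y,\quad\partial_{b_l}T=y_0-y_1,\quad\partial_{b_r}T=x_0-x_1.\tag{3}$$

Since $T$ is affine in each parameter, $\mu$ is concave in each parameter separately. It is also continuous, and nondecreasing in $a$ and $d$.

### 2.3. Single-Type Markets

For $s,t\in[0,1]$ and $\lambda\ge0$, define
$$\Phi(s,t,\lambda)=2-s-t+\min_{x,y\ge0}\{sk(y)+tk(x)+\lambda stxy\},\qquad\gamma(\lambda)=\Phi(1,1,\lambda).$$
Setting $d=0$, and restricting to profiles with $y_0=y_1$ and $x_0=x_1$, give respectively the two bounds in
$$\gamma(a)\le\mu(\mathbf b)\le\gamma(a+dB),\qquad\mu(1,0)=\gamma(a+d).\tag{4}$$

For $s,t>0$, the substitution $Y=sy$, $X=tx$ shows that $\Phi$ is the minimum of
$$\Psi(X,Y)=2-X-Y+Y\log(Y/s)+X\log(X/t)+\lambda XY.$$
Hence $\Phi$ is nonincreasing in $s$ and $t$. We call a minimizer of $\Psi$ an *optimal pair*. Its first- and second-order conditions give
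$$Y=se^{-\lambda X},\quad X=te^{-\lambda Y},\quad\lambda^2XY\le1,\quad\Phi=2-X-Y-\lambda XY.\tag{5}$$

**Lemma 2.** *(a) If $s+t=s'+t'$ and $|s-t|\le|s'-t'|$, then $\Phi(s',t',\lambda)\le\Phi(s,t,\lambda)$.*

*(b) Let $\lambda>0$ and $0<\tilde s<\min\{s,t\}$. Let $(X,Y)$ be optimal for $(s,t,\lambda)$ and $(\tilde X,\tilde Y)$ for $(\tilde s,1,\lambda)$. Then $\max\{X,Y\}\le\tilde X$. Moreover, $XY\le\tilde X\tilde Y$ implies $X+Y\le\tilde X+\tilde Y$.*

*(c) The optimal pair for $\gamma(\lambda)$ is unique up to order. If $\lambda=we^w$ with $0\le w\le1$, then $\gamma(\lambda)=2-(2+w)e^{-w}$. If $\lambda>e$, the pair is given by a parameter $z>0$ through*
$$\lambda=\frac z{\sinh z}e^{z\coth z},\quad\frac XY=e^{2z},\quad X+Y=2e^{-z\coth z}\cosh z,\quad\lambda XY=\frac z{\sinh z}e^{-z\coth z}.$$
*Both $\lambda$ and $X+Y$ increase with $z$.*

In particular, $\gamma(\lambda)=\lambda+O(\lambda^2)$ near $0$, and $\gamma(\lambda)\to1$ as $\lambda\to\infty$.

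For $0\le\theta\le b<1$, let
$$\sigma(\theta,b)=\Big(\frac b\theta\Big)^{\theta}\Big(\frac{1-b}{1-\theta}\Big)^{1-\theta},\qquad\sigma(0,b)=1-b.$$
Since $-\log\sigma$ is a relative entropy, $\sigma\le1$, with equality only for $\theta=b$.

**Lemma 3.** *(a) If $b_l,b_r<1$, then*
$$\mu(\mathbf b)=\min_{0\le\theta_l\le b_l,\ 0\le\theta_r\le b_r}\Phi\big(\sigma(\theta_l,b_l),\sigma(\theta_r,b_r),a+d(\theta_l+\theta_r)\big).$$
*For any optimal profile, $\theta_l=Y_1/Y$ and $\theta_r=X_1/X$ attain this minimum, with optimal pair $(X,Y)$.*

*(b) If $d\to\infty$ while the other parameters converge to $(a,b_l,b_r)$, then $\mu\to\min\{1,\Phi(1-b_l,1-b_r,a)\}$.*

**Lemma 4.** *For $d>0$ and $0<B\le1$, the allocation $(B,0)$ has an optimal profile with $X\ge Y$ and $1/e\le X<1$. If $B<1$, its optimal profile is unique.*

We also use Danskin's (1967) theorem. It applies to a minimum over a compact set when the objective and its gradient in the parameters are continuous. It says that each directional derivative of the minimum is the least directional derivative among the minimizers. Thus (3) gives the derivatives of $\mu(B,0)$ in $a$, $d$ and $B$ when $d>0$ and $0<B<1$. Likewise $\gamma'=XY$.

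## 3. The Price of Flexibility Cannibalization

For $P>0$, define
$$u(P)=\frac P{1+e^P},\quad S(P)=e^{-u(P)}(1+e^{-P}),\quad\hat d(P)=\frac{2P}{S(P)},\quad m(P)=2-(1+u(P))S(P),$$
and let
$$\rho=\min_{P>0}\frac{m(P)}{\gamma(\hat d(P))}.$$
Appendix E shows that the minimum is attained and that $6/7<\rho<0.859$.

**Theorem 1.** *For all $0\le\alpha<\alpha^f$ and every allocation with budget $B\in(0,1]$,*
$$\mu(b_l,b_r)\ge\rho\,\mu(B,0).$$
*Equality holds for $\mathbf b=(1/2,1/2)$, $\alpha=0$ and $\alpha^f=\hat d(P)$, where $P$ is a minimizer above.*

Numerically, $\rho\approx0.858$ and the extremal instance has $\alpha^f\approx2.88$. There the one-sided allocation matches about $91.6\%$ of the nodes and the balanced allocation about $78.6\%$.

**Proof sketch of Theorem 1.** Suppose that $\mu(\mathbf b)-\rho\mu(B,0)$ has a negative minimum. The first-order conditions there link the optimal profiles of the two allocations. If $B<1$, these links contradict Lemma 2(b) when $\alpha>0$, and Jensen's inequality when $\alpha=0$. If $B=1$, we may take $\alpha=0$ and solve the conditions. Symmetric solutions have value $m(P)$. Asymmetric solutions occur only for $\alpha^f>3.29$, where they cannot produce a negative minimum. See Appendix B.

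## 4. The Price of Flexibility Asymmetry

Let $s(w)=2e^w/(2+w)-1$ and
$$\delta=\max_{w,x\in[0,1]}\big\{s(w)e^{-w(2+w)x}-k(x)\big\}.$$
Appendix E shows that $0.0988<\delta<0.1$.

**Theorem 2.** *For all $0\le\alpha<\alpha^f$ and every allocation with budget $B\in(0,1]$,*
$$\mu(B,0)\ge(1-\delta)\,\mu(b_l,b_r).$$
*The constant is best possible. Take a maximizing $w$, and set $B=1-s(w)$ and $\alpha=w(2+w)/2$. As $\alpha^f\to\infty$, we have $\mu(B/2,B/2)\to1$ and $\mu(B,0)\to1-\delta$.*

Numerically, the extremal market has $B\approx0.70$ and $\alpha\approx0.58$. For budgets of at most one, the one-sided allocation therefore never loses a tenth of the attainable matches.

**Proof sketch of Theorem 2.** We first replace the market by one with $\alpha^f=\infty$, in a way that preserves the one-sided value and can only help the competing allocation. In the new market, adding regular edges increases the relative advantage of the balanced allocation until it matches everyone. The worst case lies at this saturation point, which $w$ parametrizes. See Appendix C.

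## 5. Managerial Implications for Separate Teams

We now let the platform choose the budget as well. Given a cost $c>0$, its profit is $g(\mathbf b)=\mu(\mathbf b)-c(b_l+b_r)$, and $g^*=\max_{[0,1]^2}g$. One team controls each coordinate, and both maximize $g$. An allocation is an *equilibrium* if neither team can increase $g$ alone. It is a *local equilibrium* if this holds for all sufficiently small deviations.

For $\beta\in[0,2]$, let $\mathbf b^\circ(\beta)=(\min\{\beta,1\},\max\{\beta-1,0\})$. This design uses the second side only after the first is fully flexible. With $4/5$ of any allocation's budget, it obtains at least $4/5$ of that allocation's matches.

**Theorem 3.** *For all $0\le\alpha<\alpha^f$ and $\mathbf b\in[0,1]^2$,*
$$\mu\big(\mathbf b^\circ(\tfrac45(b_l+b_r))\big)\ge\tfrac45\,\mu(\mathbf b).$$

**Theorem 4.** *(i) For all $0\le\alpha<\alpha^f$ and $c>0$, every local equilibrium of the form $(\beta,0)$ has profit at least $\frac45g^*$. The constant cannot be increased, even for equilibria.*

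*(ii) For every $\varepsilon>0$, there is an instance with $\alpha=0$ and an equilibrium $(b,b)$ such that $0<g(b,b)<\varepsilon g^*$.*

FMZ report a locally optimal balanced allocation that earns under 10% of the optimal profit. Part (ii) shows that this percentage can be arbitrarily small. They also report a locally optimal one-sided allocation that earns 6%. That computation uses a Karp–Sipser surrogate for $\mu$ at $\alpha^f=50e$, outside the range where they prove it exact. By part (i), such a loss cannot occur at a one-sided local equilibrium of the true objective.

The guarantee concerns total profit, including the revenue earned without any flexibility. In our tight example, where $a\to0$, the equilibrium improves on $g(0,0)$ by $O(a^2)$ and the optimum improves on it by order $a$.

**Proof sketch of Theorems 3 and 4.** From an optimal profile for the cheaper design we construct a profile for $\mathbf b$, and show that it or the trivial bound $\mu\le1$ gives Theorem 3. Profit is concave along the path $\mathbf b^\circ$, so a one-sided local equilibrium is optimal on the whole path. The examples follow from expansions at small $a$ and small $b$. See Appendix D.

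## 6. Conclusion

For budgets of at most one, both effects are limited: cannibalization costs less than a seventh of the one-sided matching size, and asymmetry costs less than a tenth of the optimum. In profit, one-sided equilibria carry a guarantee and balanced ones do not. Our results have two limits of scope.

- The benchmark in Theorem 1 is the one-sided allocation. Against the best allocation, Theorems 1 and 2 place the worst-case ratio of the balanced allocation between $\rho(1-\delta)>0.77$ and $\rho$.
- Our proofs use equal market sides and additive edge probabilities. They do not cover the spatial, imbalanced or weighted variants of FMZ.

## Appendix A. Proofs of the Results in Section 2

**Proof of Lemma 1.** Substitute $x_j=e^{-M_jt_j}$ in the Proposition and apply (1) to each outer exponential. This gives $\mu=\min T$, subject to $x_j\in[e^{-M_j},1]$.

The unconstrained minimum of $T$ exists, and (1) shows that minimizers satisfy (2). So all their coordinates lie in $(0,1]$, which in turn gives $x_j\ge e^{-M_j}$. The constraint is therefore redundant.

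By (2), $\sum_ip_iy_i\log y_i=\sum_jq_jx_j\log x_j=-W$. Hence $T=2-X-Y-W$ at any solution of (2). The first two derivatives in (3) are immediate. The coefficient of $p_i$ in $T$ is $k(y_i)+y_i\sum_jC_{ij}q_jx_j=1-y_i$, which gives the third. The fourth is symmetric. ∎

**Proof of Lemma 2.** (a) Let $(x,y)$ attain the minimum for $(s,t)$. The point $(s,t)$ is a convex combination of $(s',t')$ and $(t',s')$. So the linear expression $sk(y)+tk(x)$ is no larger at one of those two points. Also $s't'\le st$, and $\Phi$ is symmetric in its first two arguments.

(b) Compare each pair with the other in its own problem and add the two inequalities:
$$(\tilde Y-Y)\log(s/\tilde s)\le(\tilde X-X)\log(1/t).$$
If $\tilde X<X$, then (5) gives $\tilde Y>Y$, contradicting this inequality. So $X\le\tilde X$. Exchanging $s$ and $t$ gives $Y\le\tilde X$. Finally, $(\tilde X-X)(\tilde X-Y)\ge0$ reads $\tilde X(X+Y)\le\tilde X^2+XY$, which gives the last claim.

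(c) With $s=t=1$, the two equations in (5) have exactly one symmetric solution, $X=Y=e^{-w}$ with $\lambda=we^w$. It satisfies $\lambda^2XY\le1$ only if $\lambda\le e$.

For a solution with $X>Y$, put $2z=\lambda(X-Y)=\log(X/Y)$. Then $\lambda X=ze^z/\sinh z$, $\lambda Y=ze^{-z}/\sinh z$, and $XY=e^{-\lambda(X+Y)}=e^{-2z\coth z}$. These give the stated formulas. The logarithmic derivatives of $\lambda$ and $X+Y$ are
$$\frac1z-\frac z{\sinh^2z}>0\qquad\text{and}\qquad\frac{z-\tanh z}{\sinh^2z}>0.$$
As $z$ ranges over $(0,\infty)$, $\lambda$ ranges over $(e,\infty)$. ∎

**Proof of Lemma 3.** (a) For $\theta_l=Y_1/Y\in[0,b_l]$, we have
$$\sum_ip_ik(y_i)=1-Y+Y\log\big(Y/\sigma(\theta_l,b_l)\big),$$
and similarly on the right. Also $W=(a+d(\theta_l+\theta_r))XY$. So $T=\Psi(X,Y)$ for the stated arguments. Every choice of $X,Y>0$ and admissible $\theta_l,\theta_r$ comes from a profile. By (2), optimal profiles are of this form.

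(b) Profiles with $x_1=y_1=0$ give $\mu\le\Phi(1-b_l,1-b_r,a)$. For the lower bound, take any subsequence along which optimal profiles converge. Since $W\le1$, the limit has $Y_1X+X_1Y=0$.

If $X=0$ or $Y=0$ in the limit, the $k$-terms of that side sum to $1$. Otherwise $X_1=Y_1=0$, and the flexible $k$-terms sum to $b_l+b_r$. In that case $\liminf T\ge\Phi(1-b_l,1-b_r,a)$. ∎

**Proof of Lemma 4.** For $B=1$, we may order the optimal pair of $\gamma(a+d)$ so that $X\ge Y$.

For $B<1$, apply Lemma 3(a) to any optimal profile. Since $y_1<y_0$, we have $s=\sigma(\theta_l,B)<1$. Optimality gives $0\ge\Psi(X,Y)-\Psi(Y,X)=(Y-X)\log(1/s)$, and (5) rules out $X=Y$. So $X>Y$.

In both cases $\lambda^2XY\le1$ yields $\lambda Y\le1$. Hence $1/e\le X=e^{-\lambda Y}<1$, and the first inequality is strict for $B<1$.

For uniqueness, let $B<1$. Let $\Lambda$ equal $a+d$ with probability $B$ and $a$ otherwise. By (1), $X$ minimizes
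$$G(x)=k(x)+1-\mathbb Ee^{-\Lambda x}.\tag{6}$$
Take a stationary point $x=e^{v-1}$ with $0<v\le1$, and put $t=\Lambda x$. Then $\mathbb E[te^{-t}]=(1-v)x$ and $x^2G''(x)=x-\mathbb E[t^2e^{-t}]$. For all $t\ge0$,
$$te^{1-t}\,(1+vt)e^{-v}<1.$$
For $t\le1$ this follows from $te^{1-t}\le1$ and $1+v<e^v$. For $t>1$, the bound $v+1/t\le e^{v+1/t-1}$ shows that the left side is at most $t^2e^{1/t-t}<1$.

Taking expectations gives $(1-v)x+v\,\mathbb E[t^2e^{-t}]<x$, so $G''(x)>0$. Every stationary point in $(1/e,1]$ is thus a strict local minimum, and there is at most one. The value of $X$ determines the profile by (2). ∎

## Appendix B. Proof of Theorem 1

Take $a=0$, $d=\hat d(P)$ and $\mathbf b=(1/2,1/2)$. The profile $x_0=y_0=e^{-u(P)}$, $x_1=y_1=e^{-u(P)-P}$ solves (2) and has $T=m(P)$. So the equality claim follows once we prove the inequality.

Let $D=\mu(\mathbf b)-\rho\mu(B,0)$ on the set $a,d,b_l,b_r\ge0$, $B\le1$, and suppose that $\inf D<0$. Along a minimizing sequence, $a$ is bounded because $\mu(\mathbf b)\ge\gamma(a)$. Then $d$ is bounded too, by Lemmas 3(b) and 2(a). So $D$ has a minimizer. There $d,b_l,b_r>0$, since otherwise $\mu(\mathbf b)=\mu(B,0)$.

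Fix an optimal profile for $\mathbf b$ at the minimizer, and mark one-sided quantities with a tilde. With this profile frozen, $T-\rho\mu(B,0)$ is a function of the parameters that is at least $D$ and equals $D$ at the minimizer. It is therefore minimized there too, and we may apply first-order conditions using (3).

**Step 1: $B<1$ and $a>0$ is impossible.** The conditions in $a$ and $d$ are
$$XY=\rho\tilde X\tilde Y,\qquad(\theta_l+\theta_r)XY=\rho\,\tilde\theta_l\tilde X\tilde Y.$$
So $W=\rho\tilde W$ and $\theta_l+\theta_r=\tilde\theta_l$. Lemma 3(a) then gives $\mu(\mathbf b)=\Phi(s,t,\lambda)$ and $\mu(B,0)=\Phi(\tilde s,1,\lambda)$ with the same $\lambda$.

Since $\mu(\mathbf b)<\mu(B,0)$, monotonicity and symmetry of $\Phi$ force $\tilde s<\min\{s,t\}$. Lemma 2(b) now gives $X+Y\le\tilde X+\tilde Y$. Hence
$$D=(2-X-Y)-\rho(2-\tilde X-\tilde Y)\ge0,$$
a contradiction.

**Step 2: $B<1$ and $a=0$ is impossible.** Let $V=X_1+Y_1$ and
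$$N=b_l(y_0-y_1)+b_r(x_0-x_1)=x_0+y_0-X-Y>0.$$
The conditions for rescaling $\mathbf b$ and $d$ are $N=\rho\tilde N$ and $W=\rho\tilde W$. By (2) and Jensen's inequality,
$$W=Y_1\log\frac{y_0}{y_1}+X_1\log\frac{x_0}{x_1}\le V\log\Big(1+\frac NV\Big).$$
For the one-sided profile this is an equality, so $W=\rho\tilde V\log(1+N/(\rho\tilde V))$. The function $v\mapsto v\log(1+N/v)$ is strictly increasing, and thus $V\ge\rho\tilde V$. Therefore
$$2-x_0-y_0\ge1-x_0y_0=1-e^{-dV}\ge\rho(1-e^{-d\tilde V})=\rho(2-\tilde x_0-\tilde y_0),$$
where we used $\tilde y_0=1$. For both allocations, $\mu=2-x_0-y_0+N-W$. So $D\ge0$, again a contradiction.

**Step 3: Solving the conditions for $B=1$.** Replacing $(a,d)$ by $(0,a+d)$ preserves $\mu(1,0)$. It does not increase $\mu(\mathbf b)$, because optimal profiles have $Y_1X+X_1Y\le XY$. So we may take a minimizer with $a=0$.

The condition for shifting budget between the sides is $y_0-y_1=x_0-x_1=:\Delta$. Put
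$$P=dX,\quad Q=dY,\quad S=X+Y,\quad\omega(t)=\frac1{e^t-1},\quad\chi(t)=t\omega(t)+\log(1-e^{-t}).$$
By (2), $y_1=\Delta\omega(P)$ and $x_1=\Delta\omega(Q)$. Since $B=1$, we have $X=x_1+b_l\Delta$ and $Y=y_1+b_r\Delta$. So $S=\Delta(1+\omega(P)+\omega(Q))$. Using the identity $\omega(P)\omega(Q)=\omega(P+Q)(1+\omega(P)+\omega(Q))$, we get
$$dY_1=(P-dx_1)\omega(P)=P\omega(P)-(P+Q)\omega(P+Q),$$
$$\frac S{x_0}=\frac{1+\omega(P)+\omega(Q)}{1+\omega(Q)}=\frac{1-e^{-P-Q}}{1-e^{-P}}.$$
Combine these with $x_0=e^{-dY_1}$, and repeat with the sides exchanged:
$$\log S=\chi(P+Q)-\chi(P)=\chi(P+Q)-\chi(Q).\tag{7}$$

If $P=Q$, these formulas give $dX_1=dY_1=u(P)$, $S=S(P)$, $d=\hat d(P)$ and $\mu(\mathbf b)=m(P)$. Then $D\ge0$ by the definition of $\rho$.

**Step 4: Excluding $P\ne Q$.** Say $P>Q$. We have
$$\chi'(t)=\omega(t)\Big(2-\frac t{1-e^{-t}}\Big),\qquad\chi'''(t)=\frac{4\sinh t-t(\cosh t+2)}{2(\cosh t-1)^2}.$$
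So $\chi$ increases up to a point $t_0>1.59$ and then decreases to $0$. Also $\chi(\log2)=0$. By (7), $\chi(P)=\chi(Q)$. It follows that $\log2<Q<t_0<P$ and $S<1$.

We claim that $d=(P+Q)/S>3.29$. This is clear if $P\ge2.6$, so suppose $P<2.6$. The numerator of $\chi'''$, divided by $t^3$, equals
$$t^{-2}+\tfrac16-\sum_{j\ge2}\frac{2j-3}{(2j+1)!}t^{2j-2}.$$
This is decreasing and is positive at $t=3$, so $\chi'$ is convex on $(0,3]$. Its average over $[Q,P]$ is zero. Hence $\chi'((P+Q)/2)\le0$, which gives $P+Q\ge2t_0>3.18$. By (7),
$$-\log S>\chi(2.6)-\chi(3.18)>0.131-0.096.$$
Thus $d>3.18\cdot1.035>3.29$, as claimed.

In Lemma 2(c), $z=1.1$ gives $\lambda<3.26$ and $X+Y>0.844$. Therefore $\tilde X+\tilde Y>0.844$. The condition in $d$ is $W=\rho\tilde W$, so
$$D=(2-S)-\rho(2-\tilde X-\tilde Y)>1-0.859\cdot1.156>0.$$
This last contradiction proves the theorem. ∎

## Appendix C. Proof of Theorem 2

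For $B=1$, (4) gives $\mu(\mathbf b)\le\mu(1,0)$. So let $B<1$.

**Step 1: Passing to single-type markets.** By Lemma 3(a), there is $\tau\in(0,1)$ with $\mu(B,0)=\Phi(s,1,\lambda)$, where $s=\sigma(\tau B,B)\in(0,1)$ and $\lambda=a+d\tau B$.

Let $H(b)=-\log\sigma(\tau b,b)$ and $v=(1-\tau b)/(1-b)\ge1$. Differentiation gives
$$H'=v-\tau-\tau\log\frac v\tau\in[0,v-\tau],\qquad H''=\Big(1-\frac\tau v\Big)\frac{(v-\tau)^2}{1-\tau}\ge(v-\tau)^2.$$
So $H''\ge(H')^2$, and $b\mapsto\sigma(\tau b,b)$ is concave. It equals $1$ at $b=0$, and hence $\sigma(\tau b_l,b_l)+\sigma(\tau b_r,b_r)\ge1+s$.

Put $\bar s=(1+s)/2$, $U(\lambda)=\Phi(\bar s,\bar s,\lambda)$ and $L(\lambda)=\Phi(s,1,\lambda)$. Choose $\theta_l=\tau b_l$ and $\theta_r=\tau b_r$ in Lemma 3(a). Lemma 2(a) and monotonicity of $\Phi$ then give
$$\mu(\mathbf b)\le\min\{1,U(\lambda)\},\qquad\mu(B,0)=L(\lambda).$$

**Step 2: For fixed $s$, $L/U$ is nonincreasing in $\lambda$.** Let $\lambda>0$, and let $(X,Y)$ and $(\tilde X,\tilde Y)$ be optimal pairs for $U$ and $L$. Write
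$$\Sigma=X+Y,\qquad\Pi=XY,\qquad E=\frac{e^{\lambda X}-1}X+\frac{e^{\lambda Y}-1}Y,$$
and similarly with tildes. By (5),
$$\Sigma+\Pi E=1+s=\tilde\Sigma+\tilde\Pi\tilde E.\tag{8}$$

We claim $\tilde\Sigma\ge\Sigma$. If $\tilde\Pi\ge\Pi$, this is Lemma 2(b). Otherwise it follows from $L\le U$, which reads $\tilde\Sigma+\lambda\tilde\Pi\ge\Sigma+\lambda\Pi$.

Also $\tilde X\ge\max\{X,Y\}$, and $x\mapsto(e^{\lambda x}-1)/x$ is increasing and convex. Hence $\tilde E\ge E$, and (8) gives $\tilde\Pi\le\Pi$.

The functions $U$ and $L$ are positive and Lipschitz. Their derivatives equal $\Pi$ and $\tilde\Pi$ almost everywhere. At such points, (5) and (8) give
$$\frac U{U'}=\frac{1-s}\Pi+E-\lambda\le\frac{1-s}{\tilde\Pi}+\tilde E-\lambda=\frac L{L'}.$$

**Step 3: The saturation point.** The function $U(\lambda)=2-2\bar s+\bar s\gamma(\lambda\bar s)$ increases strictly from $1-s<1$ to $2-\bar s>1$. Let $U(\lambda_s)=1$. Using Step 2 for $\lambda\le\lambda_s$ and monotonicity of $L$ for $\lambda\ge\lambda_s$,
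$$\frac{\mu(B,0)}{\mu(\mathbf b)}\ge L(\lambda_s)=1-\max_{x\in[0,1]}\{se^{-\lambda_sx}-k(x)\}.$$

If $s\le s(1)$, write $s=s(w)$ with $w\in(0,1]$. Then $\bar s=e^w/(2+w)$, and Lemma 2(c) gives $\lambda_s=w(2+w)$. So $L(\lambda_s)\ge1-\delta$.

If $s>s(1)$, then $U(3)\le\Phi(e/3,e/3,3)=1$. So $\lambda_s\ge3$, and $L(\lambda_s)\ge\gamma(3)>0.915>1-\delta$ by Appendix E.

For the stated example, Lemma 3(b) gives the limits $U(\lambda_s)=1$ and $L(\lambda_s)=1-\delta$. ∎

## Appendix D. Proofs of the Results in Section 5

### D.1. Proof of Theorem 3

Write $r=4/5$, and assume $B>0$ and $b_l\ge b_r$.

**Budgets $B>5/4$.** Let $\beta=rB-1$. By (1), for some $y\in(0,1]$ and $\epsilon=e^{-dy}$,
$$\mu(1,\beta)=k(y)+1-e^{-ay}\epsilon(1-\beta+\beta\epsilon).$$
By (4), $\mu(\mathbf b)\le k(y)+1-e^{-ay}\epsilon^B$. So it suffices to show that
$$r(1-v\epsilon^B)\le1-v\epsilon(1-\beta+\beta\epsilon)\quad\text{for }v\in[0,1].$$
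Both sides are affine in $v$, and the case $v=0$ is clear. For $v=1$, put $w=1-\epsilon$. The right side is $rBw-(rB-1)w^2$. As $1\le B\le2$, Taylor's theorem bounds the left side by $rBw-\frac12rB(B-1)w^2$. The comparison reduces to $rB(3-B)\le2$, which holds because $B(3-B)\le9/4$.

**Budgets $B\le5/4$.** Take the profile of Lemma 4 for the allocation $(rB,0)$, and let $x$ be its value of $X$. Set $y=e^{-ax}$, $\epsilon=e^{-dx}$, and
$$s_l=1-b_l(1-\epsilon),\quad s_r=1-b_r(1-\epsilon),\quad u=s_l+s_r-1,\quad s=1-rB(1-\epsilon)=\frac{1+4u}5.$$
Then $0<s_l\le s_r$ and $u\le s$. Lemma 4 gives $sy\le x$ and $1/3<x<1$. By (6),
$$\mu(rB,0)=r(1-u)+R,\qquad R=k(x)+s(1-y).$$
If $R\ge ru$, then $\mu(rB,0)\ge r$ and we are done. So assume $R<ru$, which implies $u>0$.

Given $X,Y\in(0,x]$, consider the profile $(Y/s_l,\ \epsilon Y/s_l,\ X/s_r,\ \epsilon X/s_r)$ for $\mathbf b$. Its left $k$-terms sum to $1-s_l+s_lk(Y/s_l)-dxY_1$, and similarly on the right. Also $W\le aXY+dx(X_1+Y_1)$. Therefore
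$$\mu(\mathbf b)\le1-u+J,\qquad J=s_lk(Y/s_l)+s_rk(X/s_r)+aXY.$$
It remains to find $X,Y\le x$ with $rJ\le R$.

*Case 1: $x\le s_r$.* Let $\kappa(t)=tk(x/t)$ for $t\ge x$, and $\kappa(t)=0$ for $t\le x$. This function is convex and nondecreasing, so
$$\kappa(t)\le\frac{(t-x)_+}{1-x}\,k(x)\quad\text{for }t\le1.\tag{9}$$
Choose $X=x$ and $Y=\min\{x,s_ly\}$. Then $J=s_l(1-y)+\kappa(s_ly)+\kappa(s_r)$, and
$$rJ-R=r(\tfrac34-s_r)(1-y)+r\big(\kappa(s_ly)+\kappa(s_r)\big)-k(x).$$

Suppose $s_r\ge3/4$. Since $x\ge uy$, we have $(s_ly-x)_+\le s_l-u=1-s_r$. So (9) gives $\kappa(s_ly)+\kappa(s_r)\le k(x)$, and $rJ\le R$.

Suppose instead $s_r<3/4$. Then $u<1/2$ and $1-y<ru/s<2/3$, so
$$rJ-R\le\tfrac8{15}(\tfrac34-s_r)+\tfrac85\kappa(s_r)-k(x).$$
The right side is convex in $s_r\in[x,3/4]$. At $s_r=x$ it is negative, because (1) gives $k(x)+\frac8{15}x\ge1-e^{-8/15}>\frac25$. At $s_r=3/4$ it is nonpositive by (9) and $x>1/3$.

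*Case 2: $x>s_r$.* The unconstrained minimizer of $J$ has $X\le s_r$ and $Y\le s_l$, so it is feasible. Let $\bar s=(1+u)/2<x$. By Lemma 2(a),
$$\min J\le\Phi(\bar s,\bar s,a)-(1-u)\le\bar s(1-e^{-a\bar s})=\bar s(1-y^{\bar s/x}).$$
So we need
$$r\bar s(1-y^{\bar s/x})-k(x)-s(1-y)\le0.\tag{10}$$
If $u\ge1/2$, this follows from $r\bar s\le s$ and $y^{\bar s/x}\ge y$.

Let $u<1/2$. The assumption $R<ru$ means $y>y_*:=(1+5k(x))/(1+4u)$. For fixed $x$ and $u$, the left side of (10) is convex in $y$ and nonpositive at $y=1$. It thus suffices to check $y=y_*$, where (10) reads
$$\log\frac1{y_*}\le\frac x{\bar s}\log\frac{1+u}{1-u}.$$
Put $\phi=4u/(1+u)\in(0,4/3)$. Since $\log\frac{1+u}{1-u}\ge2u$, it is enough to prove
$$\log(1+4u)\le x\phi+\log(1+5k(x)).\tag{11}$$

We have $k(x)\ge(1-x)^2/2$ and $1-x\le1/2$. Concavity of the logarithm gives
$$\log(1+5k(x))\ge4\log(13/8)\,(1-x)^2\ge1.94(1-x)^2.$$
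Minimizing over $x$, the right side of (11) is at least $\phi-\phi^2/7.76\ge\phi-0.13\phi^2$.

The left side of (11) is $\phi-f(\phi)$, where $f(\phi)=\phi-\log\frac{4+3\phi}{4-\phi}$. On $(0,4/3]$, the function $f'(\phi)/\phi=(8-3\phi)/(16+8\phi-3\phi^2)$ is decreasing. Hence so is $f(\phi)/\phi^2$, and
$$\frac{f(\phi)}{\phi^2}\ge\frac9{16}\Big(\frac43-\log3\Big)>0.13.$$
This proves (11). ∎

### D.2. Proof of Theorem 4

**The guarantee in (i).** The function $\beta\mapsto\mu(\mathbf b^\circ(\beta))$ is concave on $[0,1]$ and on $[1,2]$. By (4), it lies below the concave function $\gamma(a+d\beta)$ and touches it at $\beta=1$. So it is concave on $[0,2]$.

A local equilibrium $(\beta,0)$ is a local maximum of $g$ along this path, and hence a global maximum along it. By Theorem 3, for any $\mathbf b$ with budget $B$,
$$g(\beta,0)\ge g\big(\mathbf b^\circ(\tfrac45B)\big)\ge\tfrac45g(\mathbf b).$$

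**Tightness in (i).** Since $T$ is affine in each coordinate of $\mathbf b$, any optimal profile at $\mathbf b$ gives
$$\mu(b',b_r)\le\mu(\mathbf b)+(b'-b_l)(y_0-y_1),\qquad\mu(b_l,b')\le\mu(\mathbf b)+(b'-b_r)(x_0-x_1).\tag{12}$$
Fix $a\in(0,1)$ and $c=1-a$, and let $d\to\infty$. At $(1,0)$, Lemma 2(c) gives an optimal profile with $X\to1$, $Y\to0$ and $dXY\to0$. Thus
$$y_0-y_1=e^{-aX}-Y\to e^{-a}>c,\qquad x_0-x_1\le dXY\to0.$$
By (12), $(1,0)$ is an equilibrium for large $d$. Its profit tends to $a$.

Now take the balanced allocation with $B=1-a/4$, and let $\bar s=1-B/2$. By Lemma 3(b), its matching size tends to $\min\{1,B+\bar s\gamma(a\bar s)\}=1-O(a^2)$. Its profit therefore tends to $\frac54a+O(a^2)$. Letting $a\to0$ shows that $4/5$ is tight.

**Part (ii).** Fix $a=0$ and $d>0$. Take an optimal profile at $(b,b)$ and set $c=\frac12(y_0-y_1+x_0-x_1)>0$. Averaging the two bounds in (12) and using the symmetry of $\mu$ shows that $(b,b)$ is an equilibrium.

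Put $\eta=de^{-d}$ and $h=1-e^{-d}$. As $b\to0$, (2) gives the following, each with error $O(b^2)$:
$$x_0,y_0=1-b\eta,\qquad X,Y=1-b(\eta+h),\qquad c=h-b\eta(\eta+2h).$$
Since $2bc=x_0+y_0-X-Y$ and $W=-X\log x_0-Y\log y_0$,
$$g(b,b)=k(x_0)+k(y_0)-(x_0-X)\log x_0-(y_0-Y)\log y_0=b^2\eta(\eta+2h)+O(b^3).$$

For the allocation $(\beta,0)$, the minimizer of (6) is $1-\beta\eta+O(\beta^2)$. So $\mu(\beta,0)=\beta h-\frac12\beta^2\eta^2+O(\beta^3)$. Choosing $\beta=b(\eta+2h)/\eta$ gives
$$g^*\ge\tfrac12b^2(\eta+2h)^2+O(b^3).$$
Hence $\limsup_{b\to0}g(b,b)/g^*\le2\eta/(\eta+2h)$, which tends to $0$ as $d\to\infty$. ∎

## Appendix E. Bounds on the Constants

Function values below are rounded to four decimals. Every comparison holds with a margin larger than the rounding error.

**Upper bound on $\rho$.** In Lemma 2(c), $z=0.6$ gives $\lambda=2.8804$ and $\gamma(\lambda)=0.9159$. In particular, $\gamma(3)>0.915$. Also $\hat d(1.37)=2.8838$ and $m(1.37)=0.7861$, so $\rho<0.859$. The ratio defining $\rho$ tends to $1$ as $P\to0$ and as $P\to\infty$, so its minimum is attained.

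**Lower bound on $\rho$.** The function $\hat d$ increases from $0$ to $\infty$, since $(\log\hat d)'>1/P-Pe^{-P}>0$. Take $a=0$ and $\mathbf b=(1/2,1/2)$, and minimize $T$ over profiles with $x_i=y_i$. A minimizer solves (2), so the computation in Step 3 of Appendix B shows that its value is $m(P)$, where $\hat d(P)=d$. Thus $m$, viewed as a function of $d$, is concave and nondecreasing, and vanishes at $0$.

Each pair $(x,y)$ gives an affine upper bound $\ell(d)=k(x)+k(y)+dxy$ on $\gamma(d)$. By concavity, $\frac76m\ge\ell$ holds on an interval once it holds at the endpoints. Each row below covers the interval from the previous value of $\hat d$ (initially $0$) to its own.

| $P$ | $\hat d(P)$ | $\frac76m(P)$ | $(x,y)$ | $\ell$ at left end | $\ell$ at right end |
|---|---|---|---|---|---|
| 0.10 | 0.1101 | 0.1135 | (1, 1) | 0 | 0.1101 |
| 0.35 | 0.4746 | 0.3634 | (0.81, 0.81) | 0.1109 | 0.3500 |
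| 0.70 | 1.1800 | 0.6277 | (0.60, 0.60) | 0.3578 | 0.6118 |
| 1.10 | 2.1724 | 0.8273 | (0.45, 0.45) | 0.6203 | 0.8213 |
| 1.33 | 2.7783 | 0.9056 | (0.37, 0.37) | 0.8217 | 0.9046 |
| 1.40 | 2.9628 | 0.9254 | (0.60, 0.18) | 0.9049 | 0.9248 |
| 1.75 | 3.8637 | 1.0027 | (0.70, 0.12) | 0.9248 | 1.0004 |

The inequalities are strict for $d>0$. Beyond the last row, $\frac76m>1\ge\gamma$. So $\rho>6/7$.

**Bounds on $\delta$.** The point $(w,x)=(0.47,0.88)$ has value $0.0989$, so $\delta>0.0988$.

For the upper bound, let $\Gamma(x)=\max_{w\in[0,1]}s(w)e^{-w(2+w)x}$, a convex decreasing function. The logarithmic derivative of the maximand in $w$ is $2(1+w)(\xi(w)-x)$, where
$$\xi(w)=\frac1{(2+w)\big(2-(2+w)e^{-w}\big)}$$
is decreasing. So at $x=\xi(w)$ the maximum is attained at $w$.

For $x\le\xi(1)$ the maximum is attained at $w=1$, and $\Gamma(x)-k(x)\le1-\gamma(3)<0.085$. Elsewhere we use (1) to bound $\Gamma(x)-k(x)$ by the convex function $\Gamma(x)+vx-1+e^{-v}$, and check it at endpoints.

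| Interval of $x$ | $v$ | Bound at left end | Bound at right end |
|---|---|---|---|
| $[\xi(1),\xi(0.6)]$ | 1/2 | 0.0586 | 0.0831 |
| $[\xi(0.6),\xi(0.5)]$ | 1/4 | 0.0876 | 0.0990 |
| $[\xi(0.5),\xi(0.44)]$ | 1/8 | 0.0993 | 0.0997 |

Finally, for $x\ge\xi(0.44)$ we have $\Gamma(x)\le\Gamma(\xi(0.44))=0.0977$. So $\delta<0.1$. ∎
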